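# On the mixing time of interacting stochastic mirror descent: a sharp threshold in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction between replicas of stochastic mirror descent reduces their variance. The replicas are also known to reach stationarity at a rate independent of their number $N$, provided that the mirrored gradient has a strongly convex potential. For a typical objective there is no potential at all. We ask how ill-conditioned a strongly convex objective can be before fast mixing is lost, and we find the exact answer for small noise $\sigma$ and small learning rate. Below the condition number $8/(\sigma^2R\,\omega^2)$, every objective mixes in time $O(\log N)$. Above it, some objectives need time $e^{cN}$, although independent replicas still mix in time $O(\log N)$. Here $R$ is an effective resistance of the interaction graph and $\omega$ is an explicit constant of the mirror map, assumed non-degenerate. For the entropy on the simplex, the optimal dimension-free threshold is $8/(\sigma^2R)$.

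## 1 Introduction

Borovykh, Kantas, Parpas and Pavliotis [1] minimize a convex function $f$ over a convex set $\mathcal X\subset\mathbb R^d$ by interacting stochastic mirror descent (ISMD),

$$dz^i_t=-\eta\nabla f(x^i_t)\,dt+\sum_{j=1}^NA_{ij}(z^j_t-z^i_t)\,dt+\sigma\,dB^i_t,\qquad x_t^i=\nabla\Phi^*(z^i_t). \tag{1}$$

Here $\Phi$ is the mirror map, $\eta$ is the learning rate, $A$ holds the interaction weights, and the $B^i$ are independent Brownian motions. They obtain an exponential rate of convergence to stationarity that does not depend on $N$, assuming that $\nabla f\circ\nabla\Phi^*=\nabla\mathcal V$ for a strongly convex $\mathcal V$. An anti-derivative $\mathcal V$ exists only when the Hessians of $f$ and $\Phi$ commute at every point. It is therefore natural to ask what can be guaranteed from the condition number of $f$ alone.

The answer comes from the following mechanism. Interaction gathers the particles into a cloud of fixed shape in the mirror domain. In the primal domain the shape of the cloud varies with its position. For an objective of condition number $\kappa$, averaging $\nabla f$ over this varying cloud can create a force of order $\kappa\sigma^2$ that need not be monotone. We determine exactly when this force can overcome strong convexity.

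### 1.1 Related Literature

The dynamics (1) goes back to Raginsky and Bouvrie [3]. The Lyapunov estimates of [1, 2, 4] place the iterates near the minimizer, but do not show that they forget their initial condition. For the Euclidean mirror map, forgetting follows from contraction [5]. For other mirror maps even the deterministic method can amplify perturbations exponentially [6].

For small $\eta$, the mean of a linearly coupled population follows a Gaussian average of the individual drift. We take this idea from Luçon and Poquet [7], who prove it for the mean-field equation. That noise and interaction can create new collective behaviour was shown by Scheutzow [8]. The alternative between fast and exponentially slow mixing is familiar when a potential acquires a second local minimum [9, 10]. In our setting the objective is strongly convex throughout.

The closest uniqueness criterion that we know comes from optimization with decision-dependent distributions [11]. It asks that the condition number times the Wasserstein sensitivity of the distribution be less than one. For the averaged dynamics of (1) this reads $\kappa\lesssim\sigma^{-1}$. We reach $\kappa\asymp\sigma^{-2}$, with the optimal constant, and for the particle system itself.

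Three further ingredients have known origins. Lipschitz conditions on the mirror metric appear in mirror Langevin sampling [12]. Noise-induced drift along a stiff valley is studied in [13, 14]. The description of the Wasserstein geometry of Gaussians as a quotient by rotations can be found in [15].

### 1.2 Contributions and Organization

Our results hold for all sufficiently small learning rates.

- For every non-degenerate mirror map, logarithmic mixing gives way to exponential mixing at $\kappa\sigma^2R\,\omega^2=8$, asymptotically as $\sigma\to0$ (Theorem 13).
- On the $d$-dimensional simplex, the critical value of $\kappa\sigma^2R$ lies between $8$ and $8d/(d-2)$. We also give a sufficient condition of the same order that is valid at every noise level (Theorem 14).
- Just above the threshold there can be any prescribed number of metastable states, at distances that do not shrink with $\sigma$ (Proposition 12).

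Section 2 sets out the assumptions and defines $\omega$. Section 3 reduces the mixing time to a property of a vector field on $\mathcal X$, and Section 4 locates the threshold. Section 5 discusses what remains open.

#### 1.2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $\mathbf z=(z^1,\dots,z^N)$, let $\bar z=\frac1N\sum_i z^i$, $\tilde z^i=z^i-\bar z$ and $|\mathbf z|_N^2=\frac1N\sum_i|z^i|^2$. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$ and $D_\Psi$ is the Bregman divergence of $\Psi$. Total variation is the supremum over events. Constants $c,C>0$ may change from line to line and never depend on $N$ or $t$.

## 2 Background

### 2.1 Preliminaries

Let $d\ge2$, and let $\mathcal X$ be closed and convex with interior $\mathcal X^\circ\neq\emptyset$.

**Assumption 1.** The function $\Phi^*\in C^4(\mathbb R^d)$ has a positive definite Hessian, and $T:=\nabla\Phi^*$ maps $\mathbb R^d$ onto $\mathcal X^\circ$. The matrix $M(x):=\nabla^2\Phi(x)^{-1}$ and its first two derivatives are bounded on $\mathcal X^\circ$.

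We call $\Phi$ *non-degenerate* if in addition $M\succeq cI$, in which case $\mathcal X=\mathbb R^d$.

The entropy on the simplex in $\mathbb R^{d+1}$ also satisfies Assumption 1. We identify the affine hull of the simplex with $\mathbf 1^\perp\cong\mathbb R^d$ and discard the component of $z^i$ along $\mathbf 1$, which does not affect $x^i$. Then $M(x)=\mathrm{Diag}(x)-xx^T$, acting on $\mathbf 1^\perp$.

**Assumption 2.** The matrices $A=A^{(N)}$ are symmetric with nonnegative entries. On $\mathbf 1_N^\perp$, the Laplacian $L=\mathrm{Diag}(A\mathbf 1_N)-A$ has its spectrum in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Its pseudo-inverse satisfies $\frac1N\sum_i|L^+_{ii}-R|\to0$ for some $R>0$.

Mean-field interaction, $A_{ij}=1/N$, has $R=1$. For $k$-regular expanders of growing girth with edge weights $1/k$, the constant $R$ is the Green function of the $k$-regular tree, namely $(k-1)/(k-2)$. Both assumptions are in force from now on, and we set

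$$s^2:=\sigma^2R/2 .$$

Let $\mathcal F_\kappa$ be the class of objectives

$$f=f_0+\mu\Phi,\qquad \mu>0,\quad f_0\in C^2(\mathbb R^d),\quad I\preceq\nabla^2f_0\preceq\kappa I .$$

The normalization of the lower bound can be absorbed into $\eta$. The term $\mu\Phi$ makes $f$ strongly convex relative to $\Phi$, as in [1], and $\mu$ may be arbitrarily small. For non-degenerate $\Phi$, the class contains a multiple of every $C^2$ function with condition number less than $\kappa$.

The drift $b:=\nabla f\circ T=\nabla f_0\circ T+\mu\,\mathrm{id}$ is $C^1$, and $\Lambda:=\sup\|Db\|$ is finite.

### 2.2 Stationary distributions and mixing times

Let $V(z)=D_{\Phi^*}(z,0)$. This function is strictly convex and attains its minimum, so $V(z)\ge c|z|-C$.

**Lemma 3 (Ergodicity).** *Let $f\in\mathcal F_\kappa$, $\eta\le 1$, and let $A$ be any symmetric nonnegative matrix. Then (1) has a unique invariant law $\pi_N$, and converges to it exponentially in total variation. If all particles start at $z_0$, then $\sup_{t,N}\mathbb E V(\bar z_t)<\infty$.*

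The proof is in Appendix A. With all particles started at $z_0$, define

$$t_N(z_0)=\inf\{t:\|Law(\mathbf z_t)-\pi_N\|_{TV}\le1/4\}.$$

For independent replicas, the distance to stationarity is at most $N$ times that of one particle. Hence they always have $t_N(z_0)=O(\log N)$.

For the interacting system we use the following terms.

- The objective $f$ is **fast** if, for all sufficiently small $\eta$ and all $z_0$, we have $t_N(z_0)=O(\log N)$.
- It is **slow** if there are $z_1,z_2$ such that, for each sufficiently small $\eta$, we have $\max\{t_N(z_1),t_N(z_2)\}\ge e^{cN}$ for some $c>0$ and all large $N$.

### 2.3 A constant attached to the mirror map

Fix $x\in\mathcal X^\circ$ and a unit vector $v$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $\Sigma(x)=\Pi M(x)^2\Pi$, viewed as an operator on $v^\perp$. Let $P$ be the symmetric solution of $P\Sigma+\Sigma P=\partial_v\Sigma$. We define

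$$\omega(x,v)^2=\mathrm{tr}(P\Sigma P),\qquad \omega=\sup_{x,v}\omega(x,v). \tag{2}$$

Thus $\omega(x,v)$ is the Wasserstein speed of the curve $p\mapsto\mathcal N(0,\Sigma(x+pv))$. It measures how quickly the cross-section of the cloud changes as the cloud moves in the direction $v$.

Call a number $\bar\omega$ *admissible* if there is a constant $C$ such that, for all $x$ and $v$, some antisymmetric matrix $\Omega$ satisfies

$$\|\Pi(\partial_vM+M\Omega)\|_F\le\bar\omega,\qquad\|M\Omega\|_F\le C. \tag{3}$$

**Lemma 4 (Non-degenerate mirror maps).** *We have $\omega(x,v)=\min_\Omega\|\Pi(\partial_vM+M\Omega)\|_F$, where $\Omega$ ranges over antisymmetric matrices. If $\Phi$ is non-degenerate, then $\omega$ is admissible, and $\omega>0$ unless $\Phi$ is quadratic.*

The proof is in Appendix A. The entropy degenerates at the boundary and needs its own argument.

**Lemma 5 (The entropy).** *For the entropy on the simplex, $1$ is admissible and $\omega^2\ge\max\{1-2/d,\,1/6\}$.*

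*Proof.* Let $\Gamma=(I-x\mathbf 1^T)\mathrm{Diag}(v)$, whose range lies in $\mathbf 1^\perp$. Since $\partial_vM=\Gamma-vx^T$, we have $\Pi\partial_vM=\Pi\Gamma$. The matrix

$$S:=\Gamma M=(I-x\mathbf 1^T)\,\mathrm{Diag}(v)\,\mathrm{Diag}(x)\,(I-\mathbf 1x^T)$$

is symmetric. Work in an orthonormal eigenbasis of $M$ on $\mathbf 1^\perp$, with eigenvalues $\nu_i>0$, so that $\Gamma_{ij}=S_{ij}/\nu_j$. Put

$$\Omega_{ij}=\frac{S_{ij}}{\nu_i\nu_j}\cdot\frac{\nu_j^2-\nu_i^2}{\nu_i^2+\nu_j^2}.$$

This matrix is antisymmetric, and $(\Gamma+M\Omega)_{ij}=2S_{ij}\nu_j/(\nu_i^2+\nu_j^2)$. Therefore

$$\|\Gamma+M\Omega\|_F^2=\sum_{i,j}\frac{2S_{ij}^2}{\nu_i^2+\nu_j^2}\le\sum_{i,j}\frac{S_{ij}^2}{\nu_i\nu_j}=\mathrm{tr}\,\Gamma^2=1-2\sum_kx_kv_k^2+\Big(\sum_kx_kv_k\Big)^2\le1,$$

where the last step is Jensen's inequality. Also $\|M\Omega\|_F\le1+\|\Gamma\|_F\le3$. So $1$ is admissible.

At the barycenter, $M$ is a multiple of the identity on $\mathbf 1^\perp$. With $\Pi=I-\mathbf 1\mathbf 1^T/(d+1)-vv^T$, formula (2) gives

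$$\omega(x,v)^2=\|\Pi\,\mathrm{Diag}(v)\,\Pi\|_F^2=1-2\sum_kv_k^4+\Big(\sum_kv_k^3\Big)^2 .$$

Take $v$ with $2\lfloor(d+1)/2\rfloor$ nonzero entries of equal modulus, half of each sign, to get $\omega^2\ge1-2/d$. Take $v\propto(1,1,-2,0,\dots,0)$ to get $\omega^2\ge1/6$. ∎

## 3 Understanding the mixing time from the particle average

### 3.1 The averaged vector field

Define

$$F(m)=\mathbb E\,b(m+s\xi),\qquad\Psi(m)=\mathbb E\,\Phi^*(m+s\xi),\qquad T_s=\nabla\Psi=\mathbb E\,T(\cdot+s\xi).$$

The point $T_s(m)$ is the primal mean of a Gaussian cloud centred at $m$.

The map $T_s$ is a diffeomorphism from $\mathbb R^d$ onto $\mathcal X^\circ$. Indeed, it takes values in $\mathcal X^\circ$ and $DT_s\succ0$. It is onto because $\Phi^*\le\Psi\le\Phi^*+C$, so that $\Psi(m)-y\cdot m$ is coercive for each $y\in\mathcal X^\circ$. We may therefore write

$$F(m)=G(T_s(m))+\mu m,\qquad G(y):=\mathbb E\,\nabla f_0\big(T(T_s^{-1}y+s\xi)\big). \tag{4}$$

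### 3.2 Bounding the fluctuation term

Let $\boldsymbol\zeta$ be the stationary solution of $d\boldsymbol\zeta=-(L\otimes I)\boldsymbol\zeta\,dt+\sigma\,d\tilde{\mathbf B}$ on $\{\bar\zeta=0\}$, with an independent initial value. Its law is $\mathcal N(0,\frac{\sigma^2}2L^+\otimes I)$. Put $\mathbf e=\tilde{\mathbf z}-\boldsymbol\zeta$. For a Lipschitz function $\varphi$ and a compact set $\mathcal K$, put

$$\rho^{\varphi,\mathcal K}_t=\sup_{m\in\mathcal K}\Big|\frac1N\sum_i\varphi(m+\zeta_t^i)-\mathbb E\,\varphi(m+s\xi)\Big|.$$

**Lemma 6 (The cloud is nearly Gaussian).** *If $\eta\Lambda\le\underline\lambda/2$, then*

$$|\mathbf e_t|_N\le e^{-\underline\lambda t/2}|\mathbf e_0|_N+\eta\Lambda\int_0^te^{-\underline\lambda(t-u)/2}|\boldsymbol\zeta_u|_N\,du. \tag{5}$$

*Moreover $\mathbb E|\boldsymbol\zeta_t|^2_N\le C$, and $\mathbb E(\rho_t^{\varphi,\mathcal K})^2\to0$ as $N\to\infty$. Both $X=|\boldsymbol\zeta_t|_N$ and $X=\rho^{\varphi,\mathcal K}_t$ satisfy $\mathbb Ee^{a(X-\mathbb EX)}\le e^{Ca^2/N}$ for all real $a$.*

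The proof is in Appendix B. The particle average obeys

$$d\bar z_t=-\eta\,(F(\bar z_t)+r_t)\,dt+\sigma\,d\bar B_t,\qquad r_t:=\frac1N\sum_ib(z^i_t)-F(\bar z_t). \tag{6}$$

Since $b$ is $\Lambda$-Lipschitz, for every compact $\mathcal K$,

$$|r_t|\le\Lambda|\mathbf e_t|_N+\rho^{b,\mathcal K}_t+\Lambda\big(|\boldsymbol\zeta_t|_N+s\sqrt d\big)\mathbf 1_{\{\bar z_t\notin\mathcal K\}}. \tag{7}$$

### 3.3 Criteria for slow and fast mixing

**Proposition 7 (Exponential trapping).** *Let $m_1$ be a linearly stable equilibrium of $\dot m=-F(m)$, let $\mathcal K$ be a compact neighbourhood of $m_1$, and start all particles at $m_1$. For each sufficiently small $\eta$ there is $c>0$ such that*

$$\mathbb P\big(\bar z_t\in\mathcal K\text{ for all }t\le e^{cN}\big)\to1 .$$

*In particular, $f$ is slow if there are two such equilibria.*

*Proof.* Choose $\epsilon,\tau>0$ so that the orbits of $\dot m=-F(m)$ starting within $\epsilon$ of $m_1$ remain in a compact subset of the interior of $\mathcal K$, and are within $\epsilon/2$ of $m_1$ at time $\tau$.

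For a large constant $C_0$ and an integer $k\geq0$, consider the inequalities

$$|\boldsymbol\zeta_0|_N\le C_0,\quad\int_k^{k+1}|\boldsymbol\zeta_t|_N\,dt\le C_0,\quad\int_k^{k+1}\rho_t^{b,\mathcal K}dt\le\eta,\quad\sup_{t\in[k,k+1]}|\bar B_t-\bar B_k|\le\eta^2 .$$

By Jensen's inequality, the exponential moment bounds of Lemma 6 also hold for these time integrals. The Brownian motion $\bar B$ has variance $1/N$ per coordinate and unit time. So for large $N$ each inequality fails with probability at most $e^{-2cN}$, where $c=c(\eta)>0$. With probability tending to one, they all hold for every $k\le2e^{cN}$.

On this event, (5) gives $|\mathbf e_t|_N\le C(e^{-\underline\lambda t/2}+\eta)$. Consider an interval of length at most $\tau/\eta$ during which $\bar z\in\mathcal K$. By (7), the increment of $-\eta\int r\,dt+\sigma\bar B$ over this interval is at most $C\eta$, with $C$ independent of $\eta$. By Gronwall's inequality, $\bar z$ stays within $Ce^{\Lambda\tau}\eta$ of the corresponding orbit of $\dot m=-\eta F(m)$.

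For small $\eta$, a window of length $\tau/\eta$ that starts within $\epsilon$ of $m_1$ is therefore spent inside $\mathcal K$, and ends within $\epsilon$ of $m_1$. Induction over the windows proves the first claim.

For two equilibria, take disjoint neighbourhoods. The two laws at time $e^{cN}$ are at distance tending to one, so they cannot both be within $1/4$ of $\pi_N$. ∎

**Proposition 8 (Logarithmic mixing).** *Suppose that for some $\gamma>0$,*

$$v^TDG(y)\,v\ge\gamma\qquad\text{for all }y\in\mathcal X^\circ,\ |v|=1. \tag{8}$$

*Then $f$ is fast.*

*Proof.* Write $y=T_s(m)$ and $y'=T_s(m')$. By (4), (8) and the convexity of $\mathcal X^\circ$,

$$(F(m)-F(m'))\cdot(y-y')\ge\gamma|y-y'|^2+\mu D_\Psi(m,m'). \tag{9}$$

Taking $m'=0$ shows that $F$ points out of every large sublevel set of $D_\Psi(\cdot,0)$. These sets are compact and convex, so $F$ has a zero $m_*$ by Brouwer's theorem. Let $W=D_\Psi(\cdot,m_*)$, and note that $W\le C(1+V)$.

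Run two copies of (1) with the same Brownian motions and the same $\boldsymbol\zeta$. The copy $\mathbf z$ starts with all particles at $z_0$, and $\mathbf z'$ starts from $\pi_N$. By Lemmas 3 and 6, the expectation $\mathbb E[|\tilde{\mathbf z}_t|_N^2+V(\bar z_t)]$ is bounded uniformly in $t$ and $N$ for fixed $\eta$. Letting $t\to\infty$ gives the same bound under $\pi_N$.

Call a nonnegative process $X$ *negligible* if

$$\lim_{\eta\to0}\ \limsup_{N,t\to\infty}\ \frac1t\int_0^t\mathbb EX_u\,du=0 .$$

The bounds that we obtain on these upper limits do not depend on $z_0$.

*Step 1: both clouds settle at $m_*$.* By (5), $|\mathbf e|_N^2$ is negligible. Take $\mathcal K=\{W\le k\}$ in (7). Then

$$|r|^2\le X+CW(\bar z)/k,\qquad X=C\Big(|\mathbf e|_N^2+(\rho^{b,\mathcal K})^2+\big(|\boldsymbol\zeta|_N-\mathbb E|\boldsymbol\zeta|_N\big)^2\Big),$$

where $X$ is negligible and $C$ does not depend on $k$. Itô's formula, (6), (9) and Young's inequality give

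$$\eta\mu\int_0^t\mathbb EW(\bar z_u)\,du\le\mathbb EW(\bar z_0)+\frac\eta{4\gamma}\int_0^t\mathbb E|r_u|^2du+\frac{Ct}N .$$

Fixing $k$ large, we conclude that $W(\bar z)$ is negligible. By strict convexity, $|m-m_*|\le\epsilon+C_\epsilon W(m)$ for every $\epsilon>0$. Hence $|\mathbf z-m_*-\boldsymbol\zeta|_N$ is negligible. The same argument applies to $\mathbf z'$.

*Step 2: the average Jacobian.* The difference $\boldsymbol\delta=\mathbf z-\mathbf z'$ satisfies

$$\dot\delta^i=-\sum_jL_{ij}\delta^j-\eta J^i\delta^i,\qquad J^i=\int_0^1Db(z'^i+u\delta^i)\,du .$$

Since $Db$ is bounded and continuous, for each $\epsilon>0$ there is a Lipschitz function $\varphi$ with $\|Db(z)-\varphi(z)\|\le\epsilon(1+|z|)$. Therefore $\Delta:=\|\bar J-DF(m_*)\|$ satisfies

$$\Delta\le C\epsilon(1+|\boldsymbol\zeta|_N)+\rho^{\varphi,\{m_*\}}+C_\epsilon\big(|\mathbf z-m_*-\boldsymbol\zeta|_N+|\mathbf z'-m_*-\boldsymbol\zeta|_N\big).$$

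As $\epsilon$ is arbitrary, $\Delta$ is negligible.

*Step 3: contraction.* Let $Q=DT_s(m_*)$ and $U=\bar\delta^TQ\bar\delta+|\tilde{\boldsymbol\delta}|_N^2$. By (4) and (8), $u^TQ\,DF(m_*)u\ge\gamma|Qu|^2$ for all $u$. Hence

$$\tfrac12\dot U\le-\eta(c-C\Delta)|\bar\delta|^2+C\eta|\bar\delta|\,|\tilde{\boldsymbol\delta}|_N-(\underline\lambda-\eta\Lambda)|\tilde{\boldsymbol\delta}|_N^2 .$$

For small $\eta$, Young's inequality turns this into $\dot U\le-\eta(2c_1-C\Delta)U$, with $c_1,C>0$ independent of $\eta$. Fix $\eta$ small enough. By Step 2 and Markov's inequality, for all large $N$ and $t$ we have $U_t\le e^{-c_1\eta t}U_0$ with probability at least $7/8$.

*Step 4: total variation.* The laws at time one started from two points $\mathbf a,\mathbf a'$ are at distance at most $C|\mathbf a-\mathbf a'|$. To see this, add $(1-t)(\mathbf a'-\mathbf a)$ to the solution started at $\mathbf a$. The resulting path starts at $\mathbf a'$, has the same endpoint, and solves (1) up to a drift of size at most $(1+\eta\Lambda+\bar\lambda)|\mathbf a-\mathbf a'|$. The bound follows from Girsanov's theorem and Pinsker's inequality.

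Consequently,

$$\|Law(\mathbf z_{t+1})-\pi_N\|_{TV}\le\tfrac18+C\sqrt N\,e^{-c_1\eta t/2}\,\mathbb E\sqrt{U_0}.$$

Since $\mathbb E\sqrt{U_0}$ is bounded in $N$, we obtain $t_N(z_0)=O(\log N)$. ∎

**Remark 9.** If $f_0$ is quadratic, then $G=\nabla f_0$, so $f$ is fast for every $\kappa$ and $\sigma$. Least-squares benchmarks such as those of [1] therefore cannot reveal the transition.

## 4 The critical condition number

### 4.1 Below the threshold

Fix $m$ and a unit vector $v$, and set

$$H=\nabla^2f_0(T(m+s\xi)),\quad \mathsf D=DT(m+s\xi),\quad Q=\mathbb E\,\mathsf D,\quad a=\mathbb E\,v^THv,\quad q=\|Hv\|_{L^2}.$$

Then $a\ge1$. The inequality $(H-I)(\kappa I-H)\succeq0$ gives $(1+\kappa)a\ge\kappa+q^2\ge2\sqrt\kappa\,q$. This is Kantorovich's inequality,

$$q\le\frac{1+\kappa}{2\sqrt\kappa}\,a. \tag{10}$$

At $y=T_s(m)$ we have $v^TDG(y)v=\mathbb E[Hv\cdot\mathsf DQ^{-1}v]$. For antisymmetric $\Omega$, the expectation $\mathbb E\,\partial_vf_0(T(m+se^{u\Omega}\xi))$ does not depend on $u$. Differentiating at $u=0$ gives $\mathbb E[Hv\cdot\mathsf D\Omega\xi]=0$. Therefore

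$$v^TDG(y)\,v=a+\mathbb E[Hv\cdot Y],\qquad Y:=\mathsf DQ^{-1}v-v+s\,\mathsf D\Omega\xi. \tag{11}$$

The freedom to choose $\Omega$ is what produces the sharp constant.

**Proposition 10 (Monotonicity for small noise).** *Let $\bar\omega$ be admissible and let $K>0$ satisfy $K\bar\omega^2<4$. There is $s_0=s_0(\Phi,K)>0$ such that (8) holds for every $s\le s_0$ and every $f\in\mathcal F_{K/s^2}$.*

*Proof.* Let $x=T(m)$. For $h,u\in\mathbb R^d$, put $x_t=T(m+th)$ and $u_t=DT(m+th)M(x)^{-1}u$. Then

$$\dot x_t=M(x_t)h,\qquad\dot u_t=(\partial_{u_t}M)(x_t)\,h .$$

Assumption 1 and Gronwall's inequality give, uniformly in $m$,

$$DT(m+h)M(x)^{-1}u=u+(\partial_uM)(x)h+O\big(|u|\,|h|^2e^{C|h|}\big).$$

Averaging over $h=s\xi$ shows that $QM(x)^{-1}=I+O(s^2)$.

Choose $\Omega$ as in (3). Apply the expansion to $u=MQ^{-1}v=v+O(s^2)$ and to $u=M\Omega\xi$. We obtain

$$Y=s(\partial_vM+M\Omega)\xi+O(s^2)\quad\text{in }L^4,$$

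uniformly in $m$ and $v$. Thus $\|\Pi Y\|_{L^2}\le s\bar\omega+O(s^2)$ and $\|Y\|_{L^4}=O(s)$. Moreover,

$$|Hv\cdot Y|\le|Hv|\,|\Pi Y|+(v^THv)\,|Y|\le|Hv|\,|\Pi Y|+\sqrt s\;v^THv+|Hv|\,|Y|^2/\sqrt s .$$

Using (11), the Cauchy–Schwarz inequality, and (10) with $\kappa=K/s^2$, we find

$$v^TDG(y)\,v\ge(1-\sqrt s)\,a-q\big(s\bar\omega+O(s^{3/2})\big)\ge a\Big(1-\frac{\bar\omega\sqrt K}2-O(\sqrt s)\Big).$$

The right-hand side is bounded away from zero for small $s$. ∎

**Proposition 11 (Monotonicity at any noise level).** *Let $\beta=\sup_{x,|v|=1}\|\partial_vM(x)\|_F$. If $s^2\beta^2(1+\kappa)^2<4\kappa$, then (8) holds for every $f\in\mathcal F_\kappa$.*

*Proof.* Take $\Omega=0$ in (11), so that $\mathbb EY=0$. The Jacobian of $Y$ with respect to $\xi$ is $s\,\partial_{v+Y}M$, evaluated at $T(m+s\xi)$. The Gaussian Poincaré inequality gives $\mathbb E|Y|^2\le s^2\beta^2(1+\mathbb E|Y|^2)$. By (10),

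$$\mathbb E|Hv-av|^2=q^2-a^2\le a^2(\kappa-1)^2/(4\kappa).$$

Hence

$$v^TDG(y)\,v=a+\mathbb E[(Hv-av)\cdot Y]\ge a\Big(1-\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac{s\beta}{\sqrt{1-s^2\beta^2}}\Big).$$

The bracket is positive under the stated condition. ∎

### 4.2 Above the threshold

We now construct a convex valley for which the estimates in Proposition 10 are asymptotically equalities.

**Proposition 12 (Metastable states).** *Let $K\omega^2>4$ and $n\ge2$. There are distinct points $x_1,\dots,x_n\in\mathcal X^\circ$ with the following property. For every sufficiently small $s$ there is $f\in\mathcal F_{K/s^2}$ such that $\dot m=-F(m)$ has linearly stable equilibria $m_1,\dots,m_n$, with $T(m_j)\to x_j$ as $s\to0$. The coefficient $\mu$ can be taken arbitrarily small.*

*Proof.* Choose $x_0$, $v$ and $K'<K$ with $K'\omega(x_0,v)^2>4$, and let $P$ be the matrix in (2). Use coordinates $x=x_0+pv+w$ with $w\perp v$. For small $|p|$, set

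$$\Theta_p=(I+\tfrac p2P)^{-1},\qquad\chi(p)=\tfrac{K'}4\,\mathrm{tr}\big(\Theta_pP\Theta_p\,\Sigma(x_0+pv)\big).$$

Since $\partial_v\Sigma=P\Sigma+\Sigma P$,

$$\chi'(0)=\tfrac{K'}4\big(\mathrm{tr}(P\,\partial_v\Sigma)-\mathrm{tr}(P^2\Sigma)\big)=\tfrac{K'}4\,\omega(x_0,v)^2>1 .$$

Choose $p_0,\gamma>0$ so small that, for $|p|\le p_0$, we have $x_0+pv\in\mathcal X^\circ$, $\chi'(p)\ge1+\gamma$ and $0\prec\Theta_p\preceq\ell I$, where $1<\ell<K/K'$ is fixed.

*Step 1: the objective.* Define

$$g(p,w)=\min_{|u|\le p_0}\tfrac12\big\{w^T\Theta_uw+(p-u)^2\big\}.$$

The function $w^T\Theta_uw=\sup_{k}\{2k\cdot w-k^T(I+\frac u2P)k\}$ is jointly convex in $(u,w)$, so $g$ is convex. It is also an infimum of quadratics with Hessians at most $\ell I$. Hence $\nabla g$ exists and is $\ell$-Lipschitz. Near the segment $\{|p|<p_0,\ w=0\}$, the implicit function theorem gives a smooth minimizer $u=p+O(|w|^2)$. There $g$ is smooth and

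$$g(p,w)=\tfrac12w^T\Theta_pw+O(|w|^4). \tag{12}$$

Let $h(p)=\frac\gamma\nu\sin(\nu p)$, with $\nu$ so large that $h$ has $n$ zeros $p_1,\dots,p_n$ of positive slope in $(-p_0,p_0)$. Put $x_j=x_0+p_jv$. Choose $\phi\in C^2(\mathbb R)$ with $1\le\phi''\le C$ and $\phi'=\chi+h$ on $[-p_0,p_0]$. With $\epsilon=s^2/K'$, set

$$f_0=\phi(p)+\tfrac12|w|^2+\epsilon^{-1}g(p,w).$$

This function is $1$-strongly convex. Its gradient has Lipschitz constant at most $C+\ell K'/s^2$, which is less than $K/s^2$ for small $s$.

*Step 2: expansion of $G$.* Suppose that $\varphi$ is globally Lipschitz, and $C^3$ on an open set. Taylor's formula, applied to $\varphi$ and $D\varphi$, gives

$$\mathbb E\,\varphi(\cdot+s\xi)=\varphi+\tfrac{s^2}2\Delta\varphi+o(s^2)$$

in $C^1$ on compact subsets of that set. Apply this to $T$ and to $\nabla g\circ T$, and use the chain rule in the form

$$\Delta(\nabla g\circ T)-\nabla^2g(T)\,\Delta T=\sum_{j,k}\big((M^2)_{jk}\,\partial_{jk}\nabla g\big)\circ T .$$

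Since $T_s^{-1}\to T^{-1}$ locally in $C^1$, we obtain $G=\epsilon^{-1}\nabla g+Z_s$, where

$$Z_s\to Z_0:=\phi'(p)v+w+\tfrac{K'}2\sum_{j,k}(M^2)_{jk}\,\partial_{jk}\nabla g$$

locally in $C^1$ near the segment. By (12), the only nonzero block of the Hessian of $\partial_pg$ at $w=0$ is the $ww$ block, which equals $-\frac12\Theta_pP\Theta_p$. Therefore

$$v\cdot Z_0(p,0)=\phi'(p)-\chi(p)=h(p).$$

*Step 3: stable zeros.* By (12), the maps $(p,\hat w)\mapsto G(p,\epsilon\hat w)$ converge locally in $C^1$ to

$$\big(h(p),\ \Theta_p\hat w+\Pi Z_0(p,0)\big).$$

This limit has a zero above each $p_j$, with an invertible block-triangular Jacobian. So for small $s$, $G$ has zeros $y_j\to x_j$ whose $w$-components are $O(\epsilon)$. In the coordinates $(p,w)$,

$$DG(y_j)=\begin{pmatrix}h'(p_j)+o(1)&O(1)\\O(1)&\epsilon^{-1}(\Theta_{p_j}+o(1))\end{pmatrix},$$

whose symmetric part is positive definite for small $s$.

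Let $m_j=T_s^{-1}(y_j)$ and $Q=DT_s(m_j)$. The linearization of $\dot m=-G(T_s(m))$ at $m_j$ is $\dot u=-DG(y_j)Qu$. It has the strict Lyapunov function $u^TQu$, so $m_j$ is linearly stable.

Finally, with $s$ fixed, mollify $f_0$ and add $\mu\Phi$ with $\mu$ small. Mollification preserves the Hessian bounds, so the result lies in $\mathcal F_{K/s^2}$. Since $DF(m)=s^{-1}\mathbb E[b(m+s\xi)\xi^T]$, both operations change $F$ arbitrarily little in $C^1$ on compact sets. The stable equilibria therefore persist. ∎

### 4.3 The sharp threshold

**Theorem 13 (Non-degenerate mirror maps).** *Let $\Phi$ be non-degenerate, and fix $K>0$. For all sufficiently small $s=\sigma\sqrt{R/2}$, the following hold.*

1. *If $K\omega^2<4$, every $f\in\mathcal F_{K/s^2}$ is fast.*
2. *If $K\omega^2>4$, some $f\in\mathcal F_{K/s^2}$ is slow.*

*Proof.* The first part follows from Lemma 4 and Propositions 10 and 8. The second follows from Propositions 12 and 7. ∎

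**Theorem 14 (The simplex).** *Let $\Phi$ be the entropy on the $d$-dimensional simplex, and fix $K>0$.*

1. *If $K<4$, then for all small $s$ every $f\in\mathcal F_{K/s^2}$ is fast.*
2. *If $K\max\{1-2/d,\,1/6\}>4$, then for all small $s$ some $f\in\mathcal F_{K/s^2}$ is slow. In particular, $4$ is the largest constant for which the first part holds in every dimension.*
3. *For all $s$ and $d$, if $3s^2(1+\kappa)^2<4\kappa$, then every $f\in\mathcal F_\kappa$ is fast.*

*Proof.* The first two parts follow as in Theorem 13, with Lemma 5 in place of Lemma 4. For the third, the matrix $\partial_vM=\mathrm{Diag}(v)-vx^T-xv^T$ is affine in $x$. At the $j$th vertex, its squared Frobenius norm is $v_j^2+3\sum_{k\ne j}v_k^2$. Hence $\beta^2\le3$, and Propositions 11 and 8 apply. ∎

#### 4.3.1 On the tradeoff between conditioning and interaction

The authors of [1] raise the question of whether the weights should be multiplied by an interaction strength $\theta$. Doing so divides $R$ by $\theta$. For large $\kappa$, Theorem 13 therefore identifies the strength above which fast mixing is guaranteed:

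$$\theta_c\sim\kappa\,\sigma^2R\,\omega^2/8 .$$

The dependence on $\theta$ is not monotone. Mixing is logarithmic at $\theta=0$ and above $\theta_c$, but it can be exponentially slow in between. In the slow regime the cloud is still narrow, but its position depends on the initialization for an exponentially long time. A small empirical variance is then no evidence that the system has reached stationarity.

The spectral gap affects how small $\eta$ must be, while the threshold sees the graph only through $R$. On a simplex of high dimension, the transition is close to $\kappa\sigma^2=8$ for mean-field interaction. It is close to $\kappa\sigma^2=4$ on an expander of large girth with only three neighbours per particle.

## 5 Conclusion

We located the condition number at which ISMD loses its logarithmic mixing time, without assuming a potential for the mirrored gradient. The examples above the threshold are strongly convex, and independent replicas mix quickly on them, so the slowdown is caused by the interaction.

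Two questions remain open. On a simplex of fixed dimension $d\geq3$, we determine the critical constant only up to the factor $d/(d-2)$. Also, our results require the learning rate to be small, depending on $f$, $\sigma$ and the graph. When $\eta\kappa$ is comparable with $\underline\lambda$, the objective itself deforms the cloud, and we do not know the threshold in that regime.

## Appendix

### A Auxiliary results for Section 2

*Proof of Lemma 3.* By convexity,

$$b(z)\cdot\nabla V(z)\ge f_0(T(z))-f_0(T(0))+\mu V(z)\ge\mu V(z)-C .$$

Let $\mathbf V=\frac1N\sum_iV(z^i)$, and let $\mathfrak L$ be the generator of (1). The interaction contributes

$$-\frac1{2N}\sum_{i,j}A_{ij}\big(T(z^i)-T(z^j)\big)\cdot(z^i-z^j)\le0$$

to $\mathfrak L\mathbf V$, and $\Delta V$ is bounded. Hence $\mathfrak L\mathbf V\le-\eta\mu\mathbf V+C$. Since $V(\bar z)\le\mathbf V$, this gives the moment bound.

Such a drift inequality with a coercive function implies exponential ergodicity whenever compact sets are petite for a skeleton chain [16, Theorem 6.1]. That condition holds here because the drift is Lipschitz and the noise is additive and non-degenerate. ∎

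*Proof of Lemma 4.* Let $\mathsf M=\Pi M:\mathbb R^d\to v^\perp$, with right inverse $\mathsf M^+=\mathsf M^T\Sigma^{-1}$, and let $Z=P\mathsf M-\Pi\partial_vM$. The equation defining $P$ says that $\mathsf MZ^T$ is antisymmetric. Hence

$$\Omega=\mathsf M^+Z-(\mathsf M^+Z)^T+\mathsf M^+(\mathsf MZ^T)(\mathsf M^+)^T$$

is antisymmetric, and $\mathsf M\Omega=Z$. It follows that $\Pi(\partial_vM+M\Omega)=P\mathsf M$, whose Frobenius norm is $\omega(x,v)$. This is the minimum, because $\mathrm{tr}(\mathsf M^TP\mathsf M\,\Omega')=0$ for every antisymmetric $\Omega'$. If $M\succeq cI$, all these matrices are uniformly bounded, so $\omega$ is admissible.

Suppose now that $M\succeq cI$ and $\omega=0$. Then $\partial_v\Sigma=0$ for all $v$, so for each vector $a$ the function $|M(x)a|$ is constant on hyperplanes orthogonal to $a$. Given $x,x'$, take a unit vector $e\perp a$ and let $a_t$ be the projection of $a$ onto $(x+te-x')^\perp$. Then

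$$|M(x)a|=|M(x+te)a|,\qquad|M(x')a_t|=|M(x+te)a_t| .$$

As $t\to\infty$ we have $a_t\to a$. Since $M$ is bounded, $|M(x)a|=|M(x')a|$. Thus $M^2$, and hence $M$, is constant. ∎

### B Auxiliary results for Section 3

*Proof of Lemma 6.* The derivative of $\mathbf e$ is $-(L\otimes I)\mathbf e$ minus $\eta$ times the centred version of $(b(z^i))_i$. The latter has $|\cdot|_N$-norm at most $\Lambda|\tilde{\mathbf z}|_N\le\Lambda(|\mathbf e|_N+|\boldsymbol\zeta|_N)$. Gronwall's inequality gives (5).

The covariance of $\boldsymbol\zeta_t$ is at most $\frac{\sigma^2}{2\underline\lambda}I$, which bounds $\mathbb E|\boldsymbol\zeta_t|_N^2$. Both choices of $X$ are $C/\sqrt N$-Lipschitz functions of $\boldsymbol\zeta_t$. The exponential bound is then Gaussian concentration: a $1$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2/2}$ [17].

For fixed $m$, the average $\frac1N\sum_i\varphi(m+\zeta^i_t)$ likewise has variance $O(1/N)$. Its mean differs from $\mathbb E\,\varphi(m+s\xi)$ by at most

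$$\frac CN\sum_i\big|(\sigma^2L_{ii}^+/2)^{1/2}-s\big|,$$

which tends to zero by Assumption 2. These averages are uniformly Lipschitz in $m$, so a finite net of $\mathcal K$ gives $\mathbb E(\rho_t^{\varphi,\mathcal K})^2\to0$. ∎
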